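# A Dichotomy for Self-Directed Learning under Soft Boolean Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-directed learner predicts the bits of an unknown labeling in an order of its own choosing and sees each bit after predicting it. We suppose that the labeling violates a bounded total weight of known constraints, which come from a fixed finite Boolean language and may involve latent variables. Binary bounded-cut classes arise when every constraint is an equality. A feasible Boolean cube of dimension $d$ forces $d$ mistakes, and we determine exactly which languages admit a converse.

If the language consists of 2-CNF relations, or is an implicative hitting-set language, then the deterministic minimax number of mistakes is at most $3\kappa+2$. Here $\kappa$ is the largest dimension of a cube that is feasible after the budget is multiplied by a constant depending only on the language. A polynomial-time learner makes at most $12\kappa+3$ mistakes. For arbitrary nonnegative pairwise energies, the budget factor is $17$.

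Every other language has instances with $\kappa\le2$ and unbounded minimax value, even without latent variables. With latent variables, it also has instances of bounded VC dimension and unbounded value, and, unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time learner can bound its mistakes by any function of the minimax value. These failures persist under every constant enlargement of the budget.

**Keywords:** self-directed learning; soft constraints; Boolean cubes; dichotomy theorem; network flows; VC dimension; computational complexity.

## 1 Introduction

A reviewer is checking a large table of yes-or-no annotations with the help of a program. The program selects an entry, proposes an answer, and is corrected when it is wrong. It knows some rules in advance: similar entries tend to agree, some annotations imply others, and certain combinations should not occur. None of the rules is perfectly reliable. Whenever they leave several groups of entries free to change independently, the program can be forced to err once in each group. For which kinds of rules is this essentially the only source of mistakes?

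Zhou (2026) studied this protocol for rules asking adjacent vertices of a graph to agree. Her exchange theorem produces feasible Boolean cubes, and cubes supply many of her lower bounds. We ask when such certificates are complete, and we allow any fixed collection of Boolean rules.

A *language* $\Gamma$ is a finite set of Boolean relations. An *instance* $I$ has a set $V$ of observed variables, a possibly empty set of latent variables, and a list of constraints. Each constraint applies a relation of $\Gamma$ to a tuple of variables, with repetitions allowed, and has a positive rational weight. Let $\mathrm{cost}_I(y)$ be the total weight violated by an assignment $y$ to all variables. For a rational budget $\gamma\ge0$, the target class is

$$\mathcal H_\gamma=\mathcal H_\gamma(I):=\{\,y|_V:\mathrm{cost}_I(y)\le\gamma\,\}.$$

We always assume that it is nonempty. The binary bounded-cut class is the case $\Gamma=\{=\}$ with no latent variables.

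The learner is deterministic and knows $I$ and $\gamma$. It repeatedly selects an unqueried variable of $V$, predicts its value, and sees the value under a fixed target $h\in\mathcal H_\gamma$. Play ends when all of $V$ has been queried. Latent values are never shown. Write $M_{sd}(\mathcal H)$ for the least worst-case number of mistakes on a class $\mathcal H$.

A *Boolean $d$-cube* consists of the $2^d$ labelings obtained from one labeling by flipping any subcollection of $d$ disjoint nonempty blocks of variables. The *cube dimension* $\kappa(\mathcal H)$ is the largest $d$ for which $\mathcal H$ contains such a cube. An adversary can contradict the first prediction in each block, and one representative from each block gives a shattered set. Therefore

$$\kappa(\mathcal H)\le M_{sd}(\mathcal H),\qquad \kappa(\mathcal H)\le \mathrm{VC}(\mathcal H).\tag{1}$$

**Why the type of constraint matters.** The implications $x_1\to x_2\to\cdots\to x_n$ define the threshold labelings. Their cube dimension is one, and a sweep from either end makes at most one mistake. Three-variable parity checks define the class of linear functions on $\mathbb F_2^d$. Its cube dimension is also one, because any two nonzero linear functions have intersecting supports. Yet every informative query divides the remaining targets into equal halves, so $d$ mistakes are unavoidable.

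### Main results

Call $\Gamma$ *tame* if one of the following three lists of clauses suffices to write every relation of $\Gamma$ as a conjunction:

- **Type I:** clauses with at most two literals.
- **Type II:** clauses $x$, clauses $\neg x\vee x'$, and negative clauses $\neg x_1\vee\cdots\vee\neg x_k$ with $k\ge1$.
- **Type III:** the clauses of Type II with all signs reversed.

These are the bijunctive languages and the two kinds of implicative hitting-set languages. Equivalently, they are the finite Boolean languages with a near-unanimity polymorphism. Theorem 2.1 shows that tameness is the boundary for three different properties.

**For tame languages, mistakes generate cubes.** Theorem 4.2 gives a constant $C=C(\Gamma)$ such that every instance satisfies

$$\kappa(\mathcal H_\gamma)\le M_{sd}(\mathcal H_\gamma)\le 3\kappa(\mathcal H_{C\gamma})+2 .$$

The bound has no further dependence on the number of variables, the weights, or the constraint graph. A polynomial-time learner makes at most $12\kappa(\mathcal H_{C\gamma})+3$ mistakes. It uses only maximum flows, although finding a member of $\mathcal H_\gamma$ can be NP-hard. Corollary 4.3 gives $C=17$ for all nonnegative pairwise energies on two labels. This covers unary evidence, frustrated Ising models, and models with hidden units.

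**For every other language, cubes and shattered sets both fail.** Theorem 5.1 constructs instances with no latent variables, budget zero, cube dimension at most two, and value $\Omega(\log|V|)$. With latent variables, Theorem 5.3 obtains value $\Omega(\log|V|)$ while $\mathrm{VC}(\mathcal H_{C\gamma})$ stays bounded, for any prescribed $C$. Thus, if any function of either dimension bounds the value on all instances of a language, a linear function does.

**Efficient learning has the same boundary.** Suppose $\Gamma$ is not tame and $\mathrm P\ne\mathrm{NP}$. Theorem 5.4 shows that no polynomial-time learner has a constant mistake bound, even on instances with latent variables for which $|\mathcal H_{C\gamma}|\le4$.

Section 6 shows that the budget enlargement cannot be dropped and that near-unanimity is no longer sufficient with four labels.

### Relation to prior work

**Self-directed prediction on graphs.** The closest work is Zhou (2026), from which we take the budgeted protocol and the cube certificate. She computes the value on trees, cliques, cycles, and triangle cacti, and extends her exchange theorem to unary potentials. Her results allow any number of labels, whereas our classification is binary. Sokolov et al. (2025) treat convex labelings and give a traversal bound in terms of the cut border. A recent preprint proves the strong thin tree conjecture (OpenAI, 2026a). Copying labels along a thin tree then gives $O(1+\gamma/k)$ mistakes for bounded cuts in an unweighted $k$-edge-connected graph. That consequence concerns equality constraints only, and our proof does not use it.

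**Mistakes and VC dimension.** Goldman and Sloan (1994) raised the question of how the self-directed mistake bound relates to VC dimension. Ben-David and Eiron (1998) showed that bounded VC dimension does not bound it, and Kuhlmann (1999) separated the two parameters on intersection-closed classes. Devulapalli and Hanneke (2024) characterize the mistake bound by a game-tree dimension. Such separations are therefore known for abstract classes. Our contribution is to identify the constraint languages that can produce them.

**Dichotomies for constraint languages.** Classification by language goes back to Schaefer (1978). Dalmau (1999) classified Boolean languages by the learnability of their solution sets, and Idziak et al. (2010) and Chen and Valeriote (2019) treated larger domains. In those problems the formula is unknown. Here it is known, and one approximate solution must be predicted. The boundaries differ: parity languages are on the positive side of Dalmau's theorem and the negative side of ours.

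Apart from languages satisfied by a constant assignment, the tame languages are exactly those whose minimum-violation problem has a constant-factor fixed-parameter approximation, assuming $\mathrm{FPT}\ne\mathrm W[1]$ (Bonnet et al., 2016). Polynomial-time approximation is more restrictive. A recent preprint proves constant-factor hardness already for $\Gamma=\{\ne\}$ (OpenAI, 2026b), a language that our learner handles.

**Borrowed tools.** We use the implication graph of Aspvall et al. (1979), with the symmetric flows familiar from roof duality (Boros and Hammer, 2002). Separating $m$ vertices by $m-1$ recursively chosen cuts is in the spirit of Gomory and Hu (1961). The pruning step in our hardness proof comes from work on membership comparability (Beigel et al., 1995; Ogihara, 1995). The main new ingredient is a query order in a changing residual network, together with an argument that converts its mistakes into one low-cost cube.

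Section 2 states the classification. Sections 3 and 4 prove its positive half, and Section 5 proves its negative half. Section 6 gives two limiting examples, followed by a discussion and open problems.

## 2 Cubes and constraint languages

In the next statement, $C\ge1$ is a constant and $F:\mathbb N\to\mathbb N$ is an arbitrary function. Both may depend on $\Gamma$.

**Theorem 2.1.** *For a finite Boolean language $\Gamma$, the following are equivalent.*

*(a) $\Gamma$ is tame.*

*(b) For some $C$, all instances and budgets satisfy $M_{sd}(\mathcal H_\gamma)\le3\kappa(\mathcal H_{C\gamma})+2$.*

*(c) For some $C$ and $F$, all instances without latent variables and all budgets satisfy $M_{sd}(\mathcal H_\gamma)\le F(\kappa(\mathcal H_{C\gamma}))$.*

*(d) For some $C$ and $F$, all instances and budgets satisfy $M_{sd}(\mathcal H_\gamma)\le F(\mathrm{VC}(\mathcal H_{C\gamma}))$.*

*These conditions imply the following one, and are equivalent to it if $\mathrm P\ne\mathrm{NP}$.*

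*(e) For some $C$ and $F$, a deterministic polynomial-time learner, given any $(I,\gamma)$, makes at most $F(M_{sd}(\mathcal H_{C\gamma}))$ mistakes on every target in $\mathcal H_\gamma$.*

*Proof.* Theorem 4.2 and (1) show that (a) implies all the other conditions. If $\Gamma$ is not tame, Theorem 5.1 refutes (b) and (c), and Theorem 5.3 refutes (d). Predicting with the majority of the consistent targets gives $M_{sd}(\mathcal H)\le\log_2|\mathcal H|$. Hence Theorem 5.4, with $m>\max\{F(0),F(1),F(2)\}$, refutes (e) unless $\mathrm P=\mathrm{NP}$. □

The negative half uses three standard facts. A *polymorphism* of $\Gamma$ is a Boolean function that preserves every relation of $\Gamma$ when applied coordinatewise.

First, $\Gamma$ has Type I, II, or III exactly when it is preserved by majority, $x\wedge(y\vee z)$, or $x\vee(y\wedge z)$, respectively (Creignou et al., 2008). By the classification of Post (1941), a language that is not tame falls into one of three cases, possibly after interchanging the two labels.

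- **Conjunctive case.** Every polymorphism is a conjunction of arguments or a constant, and $x\wedge y$ is a polymorphism.
- **Affine case.** Every polymorphism is affine over $\mathbb F_2$, and $x+y+z$ is a polymorphism.
- **Unary case.** Every polymorphism is a constant, a projection, or a negated projection.

Interchanging the labels changes none of the quantities in Theorem 2.1.

Second, suppose a relation is preserved by all polymorphisms of $\Gamma$ and has no two identically equal coordinates. Then it is definable by a conjunction of $\Gamma$-constraints with existentially quantified variables (Geiger, 1968; see Bonnet et al., 2016, Theorem 12).

Third, the *indicator instance* of arity $k$ has one variable $z_a$ for each $a\in\{0,1\}^k$ (Jeavons et al., 1997). For each $R\in\Gamma$ and each matrix whose $k$ columns belong to $R$, it applies $R$ to the variables indexed by the rows. Its solutions are precisely the $k$-ary polymorphisms.

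## 3 Sweeping a directed network

A *network* on a finite set $N$ is a capacity function $r:N\times N\to\mathbb Q_{\ge0}$. Let $r^-(D)$ and $r^+(D)$ be the total capacities entering and leaving $D\subseteq N$. For $f:N\to\mathbb R$, define its directed variation

$$\mathrm{TV}_r(f)=\sum_{u,v}r(u,v)\,\big(f(v)-f(u)\big)_+ .$$

Then $\mathrm{TV}_r(\mathbf 1_D)=r^-(D)$. Checking one arc at a time gives

$$\mathrm{TV}_r(\min\{f,f'\}),\ \ \mathrm{TV}_r(\min\{2,f+f'\})\ \le\ \mathrm{TV}_r(f)+\mathrm{TV}_r(f').\tag{2}$$

We regard a flow as a weighted collection of directed paths that respects the capacities. *Pushing* it subtracts its load from each arc and adds that load to the reverse arc. On an arc $(u,v)$, a load $\delta$ changes the variation by $\delta(f(u)-f(v))$. These terms telescope, so a path from $a$ to $b$ of value $\delta$ changes $\mathrm{TV}_r(f)$ by exactly

$$\delta\,\big(f(a)-f(b)\big).\tag{3}$$

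Fix $\lambda>0$, and call $D$ *cheap* if $r^-(D)<\lambda$ in the current network. The following procedure predicts membership in an unknown set $Y\subseteq N$ for a given set $X$ of *terminals*. All recursive calls share the network $r$ and a set $A$ of terminals known to lie in $Y$. Initially $A=\varnothing$.

**Sweep$(X)$.**

1. If $X=\varnothing$, return.
2. If a cheap set $D\subseteq N$ *splits* $X$, meaning $\varnothing\ne X\cap D\ne X$, run Sweep$(X\cap D)$, then run Sweep$(X\setminus D)$, and return.
3. Otherwise choose $x\in X$. Predict $x\notin Y$ if some cheap set contains $x$ and is disjoint from $A$, and predict $x\in Y$ if none does. If $x\in Y$, add it to $A$. After a false positive, push a flow of value $\lambda$ from $A$ to $x$. Then run Sweep$(X\setminus\{x\})$.

The flow in step 3 exists by the max-flow min-cut theorem. A false negative at $x$ is *clean* if the ensuing call Sweep$(X\setminus\{x\})$ makes no mistake.

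**Lemma 3.1.** *Suppose a complete run of Sweep has $p$ false positives.*

*(i) At most $p$ false negatives are not clean.*

*(ii) For every nonempty set $T$ of clean false negatives, there are sets $P_x\subseteq N$, for $x\in T$, such that $P_x\cap T=\{x\}$ and the final network satisfies*

$$\mathrm{TV}_r\Big(\min\Big\{2,\sum_{x\in T}\alpha_x\mathbf 1_{P_x}\Big\}\Big)\le(4|T|-2)\lambda+2p\lambda\qquad\text{for all }\alpha\in\{1,2\}^T .$$

*Proof.* For (i), consider a false negative at $x$ in Sweep$(X)$. The network does not change before the next mistake. During that time no cheap set splits $X$, and so none splits a subset of $X$. Since $x\in A$, any set that avoids $A$ and contains another member of $X$ splits $X$. All predictions in the ensuing call are therefore positive up to its first mistake. If $x$ is not clean, the next mistake is a false positive, and we charge $x$ to it.

For (ii), the sets $P_x$ will be assembled from cuts that were cheap at different times. We must charge each pushed path only once, however deep the recursion is.

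For a call Sweep$(X)$, let $A_X$ be the set $A$ when the call begins and $r_X$ the network when it ends. Let $\phi(X)$ be the total value of the paths that are pushed during the call and start in $X$. Put $T_X=T\cap X$. We prove the following by induction over the calls. If $T_X\ne\varnothing$, there are sets $P_x$ for $x\in T_X$, disjoint from $A_X$ and satisfying $P_x\cap T_X=\{x\}$, such that for every $\alpha$ the function $f_X=\min\{2,\sum_{x\in T_X}\alpha_x\mathbf 1_{P_x}\}$ obeys

$$\mathrm{TV}_{r_X}(f_X)\le(4|T_X|-2)\lambda+2\phi(X).\tag{4}$$

The outermost call gives (ii).

Suppose first that the call uses step 3 and queries $x$. If $x\notin T$, use the sets supplied by the ensuing call. If $x\in T$, cleanness implies that $T_X=\{x\}$ and that no flow is pushed during the call. Let $P_x$ be the cheap set that justified the negative prediction. Then $\mathrm{TV}_{r_X}(f_X)<2\lambda$.

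Now suppose the call uses step 2, with $X_1=X\cap D$ and $X_2=X\setminus D$. Let $\psi$ be the value of the paths that are pushed during the second subcall and start in $X_1$. Then

$$\phi(X)=\phi(X_1)+\phi(X_2)+\psi .$$

If $T_{X_1}=\varnothing$, use the sets from the second subcall. If $T_{X_2}=\varnothing$, use those from the first. In the latter case $f_{X_1}$ vanishes on $A_X$, so by (3) its variation rises by at most $2\psi+2\phi(X_2)$ during the second subcall. This gives (4).

It remains to treat the case in which both subcalls meet $T$. Intersect the sets from the first subcall with $D$, and keep the sets from the second. The former avoid $X_2$. The latter avoid $A_{X_2}\supseteq A_X\cup T_{X_1}$. Thus the required disjointness properties hold, and

$$f_X=\min\{2,f'+f_{X_2}\},\qquad\text{where } f'=\min\{f_{X_1},2\cdot\mathbf 1_D\}.$$

Every path pushed in the first subcall ends in $D$. By (3), $D$ is still cheap when that subcall ends, so (2) gives

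$$\mathrm{TV}_{r_{X_1}}(f')\le 4|T_{X_1}|\lambda+2\phi(X_1).$$

The function $f'$ vanishes on both $A_X$ and $X_2$. Its variation therefore rises by at most $2\psi$ during the second subcall. Adding the inductive bound for $f_{X_2}$ and applying (2) proves (4). □

## 4 From mistakes to cubes

### 4.1 The learner

Consider a list of weighted clauses of Type I or Type II. In Type I, call every clause a *network clause*. In Type II, the network clauses are those that are not negative. The learner will ignore the negative clauses of Type II.

Let $N$ be the set of all literals, observed and latent. Write a unit clause $\ell$ as $\ell\vee\ell$. Each network clause $\ell\vee\ell'$ of weight $w$ adds $w$ to the capacities $c(\neg\ell,\ell')$ and $c(\neg\ell',\ell)$. If $Y$ is the set of true literals of an assignment, then $c^+(Y)$ is twice the weight of the network clauses that it violates.

The network $c$ is *skew*: $c(u,v)=c(\neg v,\neg u)$. The *mirror* of a flow is obtained by reversing its paths and negating their literals. In a skew network the mirror of a flow is also a flow, and pushing a flow that equals its own mirror preserves skewness. Put $\overline D=\{\neg\ell:\ell\in D\}$, and call $D$ *consistent* if $D\cap\overline D=\varnothing$.

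Every skew network satisfies $r^-(D)=r^+(\overline D)$, and also

$$r^-(E\setminus\overline E)\le r^-(E).\tag{5}$$

To see (5), put $D=E\setminus\overline E$ and $E'=N\setminus\overline E$. Then $r^-(E')=r^-(E)$, $E\cap E'=D$, and $E\cup E'=N\setminus\overline D$. Submodularity of $r^-$ gives $2r^-(D)\le2r^-(E)$.

**Learn$(\lambda)$.** Start with $r=c$. At all times, let $K$ be the set of true literals of the queried variables. While some observed variable $x$ is unqueried, perform one of the following rounds.

1. Suppose no cheap set contains $x$ and avoids $K\cup\{\neg x\}$. Query $x$ and predict $1$. If this is wrong, find a flow of value $\lambda$ from $K\cup\{\neg x\}$ to $x$, and push the average of this flow and its mirror.
2. Otherwise let $E$ be such a cheap set and put $D=E\setminus\overline E$. In Type II, delete the negative literals from $D$. Run Sweep on the restriction of $r$ to $D$, starting with $A=\varnothing$. Its terminals are the literals in $D$ whose variables are observed and unqueried. Whenever Sweep pushes a flow, also push the mirror of that flow.

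The set $D$ in step 2 is consistent, contains $x$, and avoids the set $K$ present at the start of the round. It is cheap by (5). The deletion in Type II does not affect this. In that type, an arc between a positive and a negative literal always joins a variable to its own negation, since pushing creates only reversals of existing arcs. Hence a consistent set has no arc from its negative part to its positive part.

In step 2, flows lie inside $D$ and their mirrors lie inside the disjoint set $\overline D$. Both can therefore be pushed, and $r^-(D)$ does not change during the round. The network remains skew throughout. Every round queries at least one variable.

### 4.2 Extracting the cube

**Proposition 4.1.** *Let $y$ be an assignment that violates clauses of total weight at most $G$, and run Learn$(\lambda)$ on the target $y|_V$.*

*(i) Apart from the clean false negatives of its sweeps, the learner makes at most $2G/\lambda$ mistakes.*

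*(ii) If there are at least $m\ge1$ clean false negatives, then there are $2^m$ assignments, each violating clause weight at most $12G+5m\lambda$, whose restrictions to $V$ form a Boolean $m$-cube.*

*Proof.* Let $Y$ be the set of literals true under $y$. Let $g\le G$ be the weight of the network clauses violated by $y$, and let $\Phi$ be the total value of all pushed paths. Every such path, including every mirror path, starts in $Y$ and ends outside $Y$. By (3), the final network satisfies

$$0\le r^+(Y)=2g-\Phi.\tag{6}$$

A mistake in step 1 contributes $\lambda$ to $\Phi$. A false positive in a sweep contributes $2\lambda$, and by Lemma 3.1(i) it accounts for at most one false negative that is not clean. This proves (i).

For (ii), choose a set $T$ of $m$ clean false negatives. These are literals in $Y$. Number the rounds containing them $1,\dots,s$ in time order, so $s\le m$. Let $D_j$ be the set swept in round $j$, let $T_j$ be the part of $T$ queried there, and let $p_j$ be the number of false positives there. We use two observations:

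- $D_j$ avoids $T_i$ for $i<j$, because those literals already belong to $K$.
- For $i>j$, neither a literal of $T_i$ nor its negation lies in $D_j$, because its variable is still unqueried after round $j$.

We construct disjoint regions around the literals of $T$, find one inexpensive assignment that falsifies all of $T$, and switch to that assignment region by region.

*The regions.* Apply Lemma 3.1(ii) to each $T_j$. It supplies sets $P_x\subseteq D_j$ for $x\in T_j$, and the observations give $P_x\cap T=\{x\}$. Let $O$ consist of the literals that lie in at least two of these $m$ sets. The sets $S_x=P_x\setminus O$ are pairwise disjoint, and $x\in S_x$. For $J\subseteq T$, put

$$Z_J=O\cup\bigcup_{x\in J}S_x .$$

We claim that

$$c^-(Z_J)\le4m\lambda+10g.\tag{7}$$

Take $\alpha_x=2$ for $x\in J$ and $\alpha_x=1$ otherwise. Let $f_j$ be the function in Lemma 3.1(ii) for round $j$, extended by zero outside $D_j$. Arcs entering $D_j$ add less than $2\lambda$ to its variation. At the end of round $j$ we thus have

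$$\mathrm{TV}_r(f_j)\le4|T_j|\lambda+2p_j\lambda,$$

and $\sum_j2p_j\lambda\le\Phi$.

Now follow one function $f$ through the run. It starts at zero and is replaced by $\min\{2,f+f_j\}$ at the end of round $j$. By (2), these replacements add at most $4m\lambda+\Phi$ to its variation. By (3), pushing flows adds at most $2\Phi$. Undoing all pushes with the final $f$ held fixed adds at most another $2\Phi$. Hence $\mathrm{TV}_c(f)\le4m\lambda+5\Phi$. The final $f$ has values in $\{0,1,2\}$ and equals $2$ exactly on $Z_J$, so $c^-(Z_J)\le\mathrm{TV}_c(f)$. Together with (6), this proves (7).

*An assignment falsifying $T$.* Start with the final network and the set $Y'=Y$, and undo the run in reverse order. On reaching the beginning of round $j$, replace $Y'$ by

$$(Y'\setminus D_j)\cup\overline{D_j}.$$

Because $D_j$ is consistent, the new set again describes an assignment. An arc leaving it must leave the old $Y'$, enter $D_j$, or leave $\overline{D_j}$. The replacement therefore raises $r^+(Y')$ by less than $2\lambda$. Undoing a path raises $r^+(Y')$ by at most the value of that path. By (6), we finish with $c^+(Y')\le2g+2m\lambda$.

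The resulting assignment $y'$ violates network clauses of weight at most $g+m\lambda$. A literal of $T_j$ becomes false when $D_j$ is processed, and the second observation shows that it stays false. In Type II, every $D_j$ consists of positive literals, so $y'\le y$ coordinatewise.

*The cube.* For $J\subseteq T$, define $y_J$ as follows. A variable takes its value from $y'$ if its literal in $Y$ belongs to $Z_J$, and from $y$ otherwise. In particular, every literal of $Y\setminus Z_J$ is true under $y_J$.

Let $B_x$ be the set of variables on which $y$ and $y'$ differ and whose literal in $Y$ belongs to $S_x$. These sets are disjoint, and $B_x$ contains the observed variable underlying $x$. The assignment $y_J$ is obtained from $y_\varnothing$ by flipping $B_x$ for each $x\in J$. Hence the restrictions $y_J|_V$ form an $m$-cube.

Suppose a network clause $\ell\vee\ell'$ is violated by $y_J$ but satisfied by $y'$, say through $\ell$. Then $y_J$ and $y'$ differ on the variable of $\ell$, so $\neg\ell\in Y\setminus Z_J$. Since $\ell'$ is false under $y_J$, it lies outside $Y\setminus Z_J$. If $\ell'\notin Y$, then $y$ violates the clause. Otherwise the arc $(\neg\ell,\ell')$ enters $Z_J$. By (7), the network clauses violated by $y_J$ have weight at most

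$$(g+m\lambda)+g+(4m\lambda+10g)=12g+5m\lambda .$$

In Type II we have $y_J\le y$, so each negative clause violated by $y_J$ is also violated by $y$. These clauses add at most $G-g$. The total is at most $12G+5m\lambda$. □

### 4.3 The mistake bound

For a tame language, fix a clause representation of each relation, all of the same type. Let $L\ge1$ bound the number of clauses in one representation that a single tuple can violate.

**Theorem 4.2.** *Let $\Gamma$ be tame. For any instance and budget, put $\kappa=\kappa(\mathcal H_{17L\gamma})$. Then*

$$M_{sd}(\mathcal H_\gamma)\le3\kappa+2 .$$

*A deterministic polynomial-time learner, given only $I$ and $\gamma$, makes at most $12\kappa+3$ mistakes on every target in $\mathcal H_\gamma$.*

*Proof.* Type III reduces to Type II by interchanging labels. If $\gamma=0$, replace it by the least constraint weight divided by $18L$, or by $1$ if there are no constraints. This changes neither $\mathcal H_\gamma$ nor $\mathcal H_{17L\gamma}$.

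Replace each constraint by its clauses, giving each clause the weight of the constraint. The violated clause weight of an assignment $y$ lies between $\mathrm{cost}_I(y)$ and $L\,\mathrm{cost}_I(y)$. For an integer $m>\kappa$, apply Proposition 4.1 with $G=L\gamma$ and $\lambda=G/m$. If there were $m$ clean false negatives, then $\mathcal H_{17L\gamma}$ would contain an $m$-cube. The learner therefore makes at most $2m+(m-1)$ mistakes. Taking $m=\kappa+1$ proves the first claim.

When $\kappa$ is unknown, try $m=1,2,4,\dots$ in turn. Start each run afresh, answer previously queried variables from memory, and abandon the run at its $3m$-th simulated mistake. The first power of two exceeding $\kappa$ succeeds, and it is at most $\max\{1,2\kappa\}$. The total number of mistakes is at most $12\kappa+3$.

A run makes $O(|V|)$ rounds and recursive calls. Testing for a cheap split takes one minimum-cut computation for each ordered pair of terminals. Each other test or push takes one maximum-flow computation. If $\lambda$ and all capacities have a common denominator, the flow can be chosen with the same denominator, and averaging at most doubles it. There are at most $|V|$ averaging steps in a run, so all numbers have polynomial bit length. □

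**Corollary 4.3.** *Let*

$$\Theta(y)=\sum_v\theta_v(y_v)+\sum_{uv}\theta_{uv}(y_u,y_v)$$

*be an energy on Boolean variables with arbitrary nonnegative rational tables. For any set $V$ of observed variables, let $\mathcal H_\gamma=\{y|_V:\Theta(y)\le\gamma\}$ be nonempty. Then*

$$\kappa(\mathcal H_\gamma)\le M_{sd}(\mathcal H_\gamma)\le3\kappa(\mathcal H_{17\gamma})+2,$$

*and a polynomial-time learner makes at most $12\kappa(\mathcal H_{17\gamma})+3$ mistakes.*

*Proof.* Regard each positive table entry as the weight of the clause forbidding that pattern. This gives a Type I instance with $L=1$ and cost $\Theta$. □

## 5 Languages that are not tame

Throughout this section, $\Gamma$ is in the conjunctive, affine, or unary case of Section 2.

### 5.1 Small cubes without latent variables

**Theorem 5.1.** *If $\Gamma$ is not tame, then for every $d\ge2$ there is an instance with no latent variables and at most $16\cdot4^d$ observed variables such that*

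$$\kappa(\mathcal H_0)\le2,\qquad M_{sd}(\mathcal H_0)\ge d/2 .$$

*Proof.* All weights are one.

*Affine case.* Use the indicator instance of arity $d$. Its solutions are affine functions on $\mathbb F_2^d$. Two distinct affine functions differ on at least half of the points. Every block of a cube therefore contains at least half of the variables, and $\kappa\le2$.

The solutions include all sums of an odd number of arguments, which form an affine space of dimension $d-1$. Each query is either constant on the remaining affine space or divides it into two hyperplanes. In the second case the adversary contradicts the prediction. This forces $d-1\ge d/2$ mistakes.

*Unary case.* Take one variable for each function $\varphi:\mathbb F_2^d\to\mathbb F_2$ that factors through a surjective linear map $\pi:\mathbb F_2^d\to\mathbb F_2^2$. For each $\pi$, the sixteen functions factoring through it are indexed by their truth tables in $\{0,1\}^4$. Impose the indicator instance of arity four on them.

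On each such group, a solution $y$ is a constant, an evaluation at one point, or the negation of an evaluation. Thus $\varphi\mapsto y(\varphi)+y(0)$ is additive on each group. Any two affine forms lie in a common group, so $y$ is an affine function on the vector space of affine forms.

This restriction determines $y$. The values at the two constant forms decide which kind of local solution occurs, and the linear forms then identify the evaluation point in each group. Distinct solutions therefore differ on at least half of the affine forms, and again $\kappa\le2$.

Evaluation at any $u\in\mathbb F_2^d$ is a solution. The adversary maintains an affine subspace of candidates $u$. If a queried function is constant on that subspace, it returns the common value. Otherwise it chooses a candidate that contradicts the prediction and restricts to that candidate's fiber under the corresponding $\pi$. Each such mistake lowers the dimension by at most two. The final dimension is zero, because all linear forms are queried.

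*Conjunctive case.* Take variables $o$, $\iota$, and $x_U$ for each subspace $U\le\mathbb F_2^d$ of dimension one or two. For every pair of distinct nonzero vectors $p,q$, impose the ternary indicator instance with

$$z_{000}=z_{001}=z_{010}=z_{011}=o,\quad z_{111}=\iota,\quad z_{110}=x_{\langle p\rangle},\quad z_{101}=x_{\langle q\rangle},\quad z_{100}=x_{\langle p,q\rangle}.$$

If $o=1$ or $\iota=0$, each local polymorphism is constant, and so is the entire solution. If $(o,\iota)=(0,1)$, the permitted polymorphisms are the four conjunctions that contain the first argument. The constraint then says exactly that $x_{\langle p,q\rangle}=x_{\langle p\rangle}\wedge x_{\langle q\rangle}$. Since $\langle p,q\rangle=\langle p,p+q\rangle$, the nonconstant solutions are the assignments $x_U=\mathbf 1\{U\subseteq W\}$, one for each subspace $W$.

In a 2-cube, every value taken by a variable is taken by at least two members. A 2-cube of solutions would thus have $(o,\iota)=(0,1)$ throughout. It would give four distinct subspaces with $W_{00}\cup W_{11}=W_{01}\cup W_{10}$. A subspace contained in the union of two subspaces lies in one of them. Hence a largest of the four equals another, a contradiction. So $\kappa\le1$.

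The adversary maintains subspaces $W_-\subseteq W_+$, initially $0$ and $\mathbb F_2^d$. It answers $1$ at $x_U$ if $U\subseteq W_-$, and $0$ if $U\not\subseteq W_+$. In all other cases it contradicts the prediction. After answer $1$ it replaces $W_-$ by $W_-+U$. After answer $0$ it replaces $W_+$ by a hyperplane of $W_+$ that contains $W_-$ but not $U$. Each such mistake lowers $\dim W_+-\dim W_-$ by at most two, and the two subspaces coincide at the end. □

### 5.2 Bounded VC dimension

Define the *gate* to be the relation $z=x\wedge y$ in the conjunctive case, and $x+y+z+u=0$ over $\mathbb F_2$ in the other two cases. A *template* has observed and latent variables, gates that must hold, and weighted equalities that may fail. Let $\mathcal K_t$ contain the observed parts of the assignments that satisfy every gate and violate equalities of total weight at most $t$.

Gates can be chained through latent variables. In the conjunctive case, a linear number of gates expresses $z=x_1\wedge\cdots\wedge x_k$ or $x_1\wedge\cdots\wedge x_k\to z$. In the other cases, a linear number expresses any homogeneous linear equation with an even number of terms.

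**Lemma 5.2.** *There is an integer $\rho=\rho(\Gamma)\ge1$ with the following property. Given a template and positive integers $t$ and $C$, one can construct in polynomial time a $\Gamma$-instance with the same observed variables such that, for $\gamma=\rho t$,*

$$\mathcal K_t\subseteq\mathcal H_\gamma\subseteq\mathcal H_{C\gamma}\subseteq\mathcal K_{C\rho t}.$$

*Proof.* The gate is preserved by all polymorphisms of $\Gamma$ and has no two identically equal coordinates. It is therefore defined by a fixed gadget of $\rho$ constraints with auxiliary variables. Equality is a gate with repeated variables, namely $z=x\wedge x$ or $x+z+z+z=0$.

Replace every gate and equality by a copy of the gadget with fresh latent variables. Give the constraints replacing a gate weight $C\rho t+1$, and give those replacing an equality of weight $w$ the weight $w$. A satisfied gate or equality extends at cost zero. A violated gate exceeds the budget $C\gamma$. A violated equality costs between $w$ and $\rho w$. □

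**Theorem 5.3.** *If $\Gamma$ is not tame and $C\ge1$, there is a constant $d=d(\Gamma,C)$ with the following property. For every $k\ge1$, some instance with $3^k$ observed variables and polynomially many latent variables has a budget $\gamma$ such that*

$$\mathrm{VC}(\mathcal H_{C\gamma})\le d,\qquad M_{sd}(\mathcal H_\gamma)\ge k .$$

*Proof.* We may take $C$ to be an integer. Let $V=\mathbb Z_3^k$. For $u,v\in V$, put $h_u(v)=1$ exactly when $u\ne v$ and $u_j=v_j+1$ at the first position $j$ where they differ. These are the neighborhoods of the iterated cyclic triangle.

The class $\{h_u\}$ forces $k$ mistakes. The adversary maintains a prefix $p$ of $u$, initially empty, that no queried word extends. A query that does not extend $p$ has a determined answer. Suppose $|p|<k$ and a query extends $p$ with next letter $a$. The adversary appends $a+1$ or $a+2$ to $p$, whichever contradicts the prediction. This happens $k$ times.

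Next, the class has at most $6q$ traces on any set $S$ of $q\ge1$ words. Given $u$, let $p$ be its longest prefix that is extended by a member of $S$, and let $S_p$ be the set of such members. The nonempty sets $S_p$ form a laminar family, so there are fewer than $2q$ of them.

Outside $S_p$, the trace of $h_u$ on $S$ agrees with that of $h_v$ for any $v\in S_p$. On $S_p$ the trace is constant, unless the members of $S_p$ have two different letters following $p$. In that event $p$ is their longest common prefix and the next letter of $u$ is the third one, which determines the trace. Each set $S_p$ thus accounts for at most three traces.

Build a template with latent variables $\iota$ and $s_u$, for $u\in V$, and unit-weight equalities $s_u=\iota$. For each $v\in V$, require the observed variable $x_v$ to satisfy

$$x_v=\iota\wedge\bigwedge_{u:\,h_u(v)=0}s_u\qquad\text{or}\qquad x_v=\iota+\sum_{u:\,h_u(v)=1}(s_u+\iota),$$

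according to the available gate. Take $\iota=1$ in the first case and $\iota=0$ in the second. Violating only the equality for $s_u$ then produces $h_u$, so every $h_u$ belongs to $\mathcal K_1$.

In the first case, a member of $\mathcal K_t$ is constant or is a conjunction of at most $t$ functions $h_u$. In the second, it is a constant plus a sum of at most $t$ of them. Hence $\mathcal K_t$ has at most $2(6q+1)^t$ traces on $q$ points. Apply Lemma 5.2 with $t=1$. A set of size $q$ shattered by $\mathcal H_{C\gamma}$ satisfies $2^q\le2(6q+1)^{C\rho}$, which bounds $q$ independently of $k$. □

The order of growth is the largest possible. By the Sauer–Shelah lemma and majority prediction, bounded VC dimension always gives $O(\log|V|)$ mistakes.

### 5.3 Hardness of competing with the minimax value

We use the following gap theorem of Bellare et al. (1993), in the form stated by Arora et al. (1997). For every constant $\sigma>1$, there is a polynomial-time map from a Boolean formula $\psi$ to a set system and a positive integer $k_\psi$ with two properties. If $\psi$ is satisfiable, some $k_\psi$ sets partition the ground set. If not, every cover uses more than $\sigma k_\psi$ sets.

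**Theorem 5.4.** *Suppose $\Gamma$ is not tame, and fix positive integers $C$ and $m$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time learner guarantees fewer than $m$ mistakes on $\mathcal H_\gamma$ for all instances, with latent variables allowed, that satisfy $|\mathcal H_{C\gamma}|\le4$.*

*Proof.* Suppose such a learner exists. We first use it to eliminate one candidate answer to $m$ promise questions. We are given formulas $\psi_{j,0}$ and $\psi_{j,1}$ for $1\le j\le m$, with the promise that exactly one formula $\psi_{j,a_j}$ in each pair is satisfiable. We compute a word $a'\in\{0,1\}^m$ different from $a=(a_1,\dots,a_m)$.

Apply the gap theorem to every formula with $\sigma=C\rho m+1$. Build a template with observed variables $o,\iota,b_1,\dots,b_m$. For each set $S$ in the system of a formula $\psi$, add a latent variable $s_S$ and the equality $s_S=\iota$ with weight $1/k_\psi$. Call $S$ *selected* if this equality fails. For each ground element $e$ of each system, impose the relation in the table.

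| Gate | System of $\psi_{j,1}$ | System of $\psi_{j,0}$ |
|---|---|---|
| conjunction | $b_j\wedge\bigwedge_{S\ni e}s_S\to o$ | $\iota\wedge\bigwedge_{S\ni e}s_S\to b_j$ |
| parity | $\sum_{S\ni e}(s_S+\iota)=b_j+o$ | $\sum_{S\ni e}(s_S+\iota)=b_j+\iota$ |

With conjunction gates, also impose $o\to b_j$ and $b_j\to\iota$.

In both cases, $b_j\ne o$ forces the selected sets to cover the system of $\psi_{j,1}$. Likewise, $b_j\ne\iota$ forces them to cover the system of $\psi_{j,0}$. Covering the system of an unsatisfiable formula costs more than $C\rho m$. Thus, in $\mathcal K_{C\rho m}$, we have $b_j=o$ when $a_j=0$ and $b_j=\iota$ when $a_j=1$. This class has at most four members.

On the other hand, the labeling $(o,\iota,b)=(0,1,a)$ belongs to $\mathcal K_m$. To extend it, select an exact cover in each satisfiable system and nothing in the others.

Convert the template by Lemma 5.2 with $t=m$, and simulate the learner. Answer $o=0$ and $\iota=1$, and contradict its prediction at every $b_j$. Let $a'$ be the word of these $m$ answers. If the learner exceeds its time bound or fails to follow the protocol, stop and fill in the missing answers arbitrarily. If $a'$ were equal to $a$, the simulation would be a run on a feasible target. It would then finish and contain $m$ mistakes, contrary to the guarantee. So $a'\ne a$.

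We now decide the satisfiability of an arbitrary formula. Maintain a list of assignments to its first $i$ variables, such that if the formula is satisfiable, some listed assignment extends to a solution. Extend each listed assignment in both ways. While the list has at least $2^m$ members, choose $2^m$ of them and index them by $\{0,1\}^m$. Let $\psi_{j,\varepsilon}$ be the disjunction of the restricted formulas whose index has $j$th bit $\varepsilon$. Compute $a'$ as above and delete the assignment with index $a'$.

If exactly one of the chosen assignments extends to a solution, the promise holds and that assignment survives. If none or at least two do, any deletion preserves the invariant. The list always has fewer than $2^{m+1}$ members. After polynomial time we can test its complete assignments directly, so $\mathrm P=\mathrm{NP}$. □

## 6 Two limits of the cube bound

The first example explains why Theorem 2.1 compares two budgets.

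**Proposition 6.1.** *For the tame language $\{\ne\}$, there are instances without latent variables for which $\kappa(\mathcal H_\gamma)\le2$ and $M_{sd}(\mathcal H_\gamma)$ is arbitrarily large.*

*Proof.* The ternary not-all-equal relation is not tame, since all its polymorphisms are essentially unary. Apply Theorem 5.1 to it, and replace each constraint on $(x,y,z)$ by the unit-weight constraints $x\ne y$, $y\ne z$, and $z\ne x$. This triangle costs one if the original constraint holds and three otherwise. When $\gamma$ is the number of original constraints, $\mathcal H_\gamma$ is exactly the original solution set. □

The second example shows that the palette matters. With more than two labels, a cube consists of independent choices between two distinct patterns on each of its disjoint blocks, as in Zhou (2026).

**Proposition 6.2.** *There is a four-label language with a majority polymorphism that has instances without latent variables for which $\kappa(\mathcal H_0)\le2$ and $M_{sd}(\mathcal H_0)$ is arbitrarily large.*

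*Proof.* Use the labels $\{0,1\}^2$ and the two binary relations $a_1\le b_1$ and $a_2\le b_2$. Both are preserved by coordinatewise majority. Order $V=\{1,2,3,4\}^k$ lexicographically in two ways, using the letter orders $1<2<3<4$ and $3<1<4<2$. For $i=1,2$, require the $i$th bit of the label to be nondecreasing in the $i$th order.

Two different blocks of a cube cannot both change the $i$th bit, because the $i$th bits of two variables never take all four combinations. Hence $\kappa\le2$.

For the lower bound, consider the targets $v\mapsto(\mathbf 1\{v\ge_1u\},\mathbf 1\{v\ge_2u\})$ and use the prefix adversary from Theorem 5.3. Each letter is interior to one of the two letter orders. Appending one or the other of its neighbors in that order produces two different answers, so the adversary can always contradict the prediction. This forces $k$ mistakes. □

## 7 Discussion

The exchange theorem of Zhou (2026) starts from two completions, produces a cube, and concludes that mistakes are unavoidable. Proposition 4.1 runs in the opposite direction. Each mistake of the learner is either paid for by flow through violated constraints or marks a block of a cube. The two types of clause enter the argument differently. For clauses of size two, mirror symmetry supplies an assignment that falsifies all marked literals at once. For long negative clauses, it is enough that the whole cube lies below the target.

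Outside the tame languages, one violated constraint can control a conjunction or parity in arbitrarily many places. The template in Theorem 5.3 uses this to embed any given family of labelings at constant budget, while a constant enlargement of the budget admits only combinations of boundedly many of them.

### Interpretation and scope

The results concern deterministic learners with exact feedback, a known budget, and unrestricted query order. They make no claim about connected or neighbor-anchored exploration. The budget is the total violated weight, measured from zero and not from the minimum attainable cost. At a positive budget, the upper and lower bounds refer to different classes, and Proposition 6.1 shows that this cannot be avoided in general. At budget zero they refer to the same class. We have not tried to optimize the constants.

## 8 Conclusion

For finite Boolean languages, feasible cubes determine the self-directed mistake bound, up to constants in the value and the budget, exactly when the language is tame. This holds with or without latent variables. When latent variables are allowed, the same condition decides whether VC dimension gives any upper bound and, assuming $\mathrm P\ne\mathrm{NP}$, whether an efficient learner can compete with the minimax value at an enlarged budget.

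### Open problems

1. **Removing latent variables.** Do conditions (d) and (e) of Theorem 2.1 still characterize tameness when every variable is observed?
2. **The budget factor.** Can $17L$ be replaced by $1+\varepsilon$ for every tame language, with a mistake factor that depends on $\varepsilon$?
3. **Larger palettes.** Which languages on three or more labels admit a cube bound? Proposition 6.2 shows that near-unanimity is not sufficient in general.
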